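# A Dichotomy and Tight Bounds for Deterministic Facility Location with Scaling Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the facility location model of He, Lam and Li, an agent at $x\in[0,1]$ pays $q(y)|y-x|$ for a facility at $y$, where $q$ is a positive continuous scaling function. We prove lower bounds for all deterministic strategyproof mechanisms, including those tailored to $q$. Our main result is a dichotomy for total cost. If $q$ gives even one location a preference that is not weakly single-peaked, every such mechanism for $n$ agents has approximation ratio at least $n-1$. Otherwise the optimal ratio is bounded independently of $n$. In that case we give formulas for its limit as $n\to\infty$ and for the optimal maximum cost ratio. We also show that the dictator mechanism is worst-case optimal for both objectives, for every value $\max q/\min q>1$. Finally, we correct the ratios $e$ and $2e$ previously stated as tight under the condition $|q'|\le q$. The optimal values are approximately $1.7168$ for total cost, as $n\to\infty$, and exactly $2e^{1/4}$ for maximum cost.

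## 1 Introduction

In the facility location problem, agents report points of an interval and a mechanism chooses a site to serve them. He, Lam and Li [8] introduced a variant in which some sites are more effective than others: all distances to a facility at $y$ are multiplied by a factor $q(y)$. Write $r_q=\max q/\min q$. They show that the median approximates the total cost within $r_q$, but may be manipulable when the scaling destroys single-peakedness. For arbitrary $q$, their strategyproof guarantees come from a dictator, and are $(n-1)r_q$ for total cost and $2r_q$ for maximum cost. Their lower bounds are proved for phantom mechanisms. This leaves open whether another strategyproof mechanism could remove the factor $n-1$.

We show that none can, and we identify exactly which scaling functions force this factor. As an example, take $q(y)=e^{\lambda y}$. For $0\le\lambda\le1$, we give a strategyproof mechanism with total cost ratio below $1.72$ for any number of agents. For $\lambda>1$, an agent at $1$ slightly prefers the site $0$ to the sites just to its right. This alone forces a ratio of at least $n-1$.

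We also revisit the single-peaked case. In [8], single-peakedness is identified with the condition $|q'|\le q$, and the ratios $e$ and $2e$ are stated to be tight. The condition turns out to be sufficient but not necessary, and the stated ratios are not the optimal ones for either class of functions.

**Contributions.** All results concern deterministic mechanisms for one facility. No lower bound assumes that the mechanism is anonymous or continuous.

- For every continuous $q$ that does not induce weakly single-peaked preferences, the optimal total cost ratio is at least $n-1$ (Theorem 1).
- For every $r>1$, there is a piecewise linear $q$ with $r_q=r$ for which no strategyproof mechanism improves on a dictator, for either objective (Theorems 2 and 6).
- For every $q$ that induces weakly single-peaked preferences, we determine the optimal total cost ratio as $n\to\infty$, and the optimal maximum cost ratio for every $n$ (Theorems 3 and 7).
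- We compute the worst cases of these formulas, shown in Table 1.

| | General $q$ with $r_q\le r$ | Single-peaked pref., $r_q\le r$ | $\lvert q'\rvert\le q$ |
|---|---|---|---|
| Total cost | $(n-1)r$ (Thm. 2) | $r$, if $n\ge r+1$ (Thm. 5) | $\kappa\approx1.7168$, as $n\to\infty$ (Thm. 4) |
| Max. cost | $2r$ (Thm. 6) | $\min\{2r,3\}$ (Cor. 2) | $2e^{1/4}\approx2.568$ (Cor. 2) |

*Table 1: Optimal worst-case ratios of deterministic strategyproof mechanisms, for $r>1$ and $n\ge2$.*

## 2 Related Work

Moulin [11] characterized strategyproof rules under single-peaked preferences using phantom voters. Border and Jordan [5] and Barberà and Jackson [1] developed this theory, and Brandt et al. [6] extended it to continuous rules on single-peaked subdomains containing every peak. Our Lemma 4 adapts the standard argument from this literature. We also use option sets, following Barberà and Peleg [3], and the fact that co-located agents cannot gain by deviating together, as in Lu et al. [9]. The study of approximation ratios without money is due to Procaccia and Tennenholtz [12].

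The closest work is [8], whose arXiv numbering we follow. Its Theorems 8 and 10 give lower bounds $r_q$ and $2r_q$ for phantom mechanisms, using a function that oscillates between its extreme values. Its Corollaries 4–7 substitute the largest $r_q$ allowed by $|q'|\le q$. An oscillating function cannot attain that value, which is why we can beat the resulting bounds. In the additive model of Ma et al. [10], every entrance fee function admits a deterministic strategyproof 3-approximation for total cost. Theorem 1 separates the multiplicative model from theirs.

Our dichotomy resembles results on maximal domains. Barberà, Massó and Neme [2] determine the preferences for which a given generalized median rule is strategyproof. Berga and Serizawa [4] show that convex preferences are necessary for strategyproof rules without a vetoer, provided the domain contains a sufficiently rich single-peaked subdomain. Our domain has only one preference for each peak, and possibly none of them is single-peaked. Schummer and Vohra [13] found a related concentration of power on networks containing a cycle.

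## 3 Model

There are $n\ge2$ agents $N=\{1,\dots,n\}$ with locations $\mathbf x\in X^n$, where $X=[0,1]$. A *scaling function* is a continuous map $q:X\to\mathbb R_{>0}$. An agent at $x$ has cost $c_x(y)=q(y)|y-x|$. The objectives are
$$TC(y,\mathbf x)=\sum_i c_{x_i}(y),\qquad MC(y,\mathbf x)=\max_i c_{x_i}(y).$$

A *mechanism* is a map $f:X^n\to X$, which may depend on $q$ and $n$ in any way. It is *strategyproof* if $c_{x_i}(f(\mathbf x))\le c_{x_i}(f(x_i',\mathbf x_{-i}))$ for all $\mathbf x$, $i$ and $x_i'$.

**Definition 1.** The *total cost ratio* of $f$ is the least $\rho$ such that $TC(f(\mathbf x),\mathbf x)\le\rho\, TC(z,\mathbf x)$ for all $\mathbf x$ and $z$, or $\infty$ if there is none. Its infimum over strategyproof mechanisms is $\rho_n^{TC}(q)$. The maximum cost ratio and $\rho_n^{MC}(q)$ are defined likewise.

A mechanism with a finite ratio is *unanimous*: $f(s,\dots,s)=s$. Our lower bounds may therefore assume unanimity. By *reflection* we mean replacing each location $y$ by $1-y$ and $q(y)$ by $q(1-y)$.

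A *dictator* mechanism returns a fixed agent's report and is strategyproof. If the agents span an interval of length $d$, its total and maximum costs are at most $(n-1)d\max q$ and $d\max q$. The optima are at least $d\min q$ and $\frac d2\min q$. As observed in [8], this gives
$$\rho_n^{TC}(q)\le(n-1)r_q,\qquad \rho_n^{MC}(q)\le 2r_q.\tag{1}$$

## 4 Conditions for Single-Peaked Preferences

Let $\mathcal Q_{\rm sp}$ be the set of scaling functions that induce *weakly single-peaked* preferences, meaning that each $c_x$ is nonincreasing on $[0,x]$ and nondecreasing on $[x,1]$. Let $\mathcal Q_{\rm lip}$ be the set for which $\ln q$ is 1-Lipschitz. For functions differentiable outside a countable set, the latter is the condition $|q'|\le q$ of [8].

**Proposition 1.** *We have $q\in\mathcal Q_{\rm sp}$ if and only if $c_0(y)=yq(y)$ is nondecreasing and $c_1(y)=(1-y)q(y)$ is nonincreasing. In that case, $c_x$ is strictly monotone on each side of $x$ for every $x\in(0,1)$. Moreover, $\mathcal Q_{\rm lip}\subsetneq\mathcal Q_{\rm sp}$.*

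*Proof.* Necessity is immediate. For $y\le x<1$, we have $c_x(y)=c_1(y)\frac{x-y}{1-y}$. The first factor is positive and nonincreasing, and the second is nonnegative and strictly decreasing. The other side of $x$ follows by reflection.

If $q\in\mathcal Q_{\rm lip}$, then $c_1(y)=(1-y)e^y\cdot e^{-y}q(y)$ is a product of nonnegative nonincreasing functions. Reflection handles $c_0$. Finally, $q(y)=1/(y+\varepsilon)$ belongs to $\mathcal Q_{\rm sp}\setminus\mathcal Q_{\rm lip}$ for $0<\varepsilon<1$. ∎

The last example has $r_q=1+1/\varepsilon$. So single-peakedness implies neither $|q'|\le q$ nor $r_q\le e$, contrary to Theorems 4 and 6 of [8].

**Definition 2.** Given $p_1\le\dots\le p_{n-1}$ in $X$, the *phantom mechanism* returns $\operatorname{med}\{x_1,\dots,x_n,p_1,\dots,p_{n-1}\}$.

A misreport can only move this median away from the agent, so phantom mechanisms are strategyproof for $q\in\mathcal Q_{\rm sp}$. With $p_0=0$ and $p_n=1$, the outcome is determined by the following property.

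> **(P)** If $t\in(0,1]$ and exactly $k$ agents report at least $t$, then the outcome is at least $t$ if and only if $p_k\ge t$.

## 5 Structure of Strategyproof Mechanisms

Fix the reports outside a nonempty group of agents, and let $g(x)$ be the outcome when the whole group reports $x$. The range $O$ of $g$ is the group's *option set*.

**Lemma 1.** *Under a strategyproof mechanism, $g(x)$ minimizes $c_x$ over $O$. The set $O$ is closed, and $y\in O$ if and only if $g(y)=y$.*

*Proof.* Let the members, all located at $x$, change their reports to $x'$ one at a time. No change lowers their common cost, so $c_x(g(x))\le c_x(g(x'))$. If $y$ is in the closure of $O$, this gives $c_y(g(y))=0$, and so $g(y)=y$. ∎

In particular, forming two groups and fixing all remaining reports gives a strategyproof two-agent mechanism. The next lemma is our main tool, and it holds for every continuous $q$. Preferences need not be single-peaked even locally, but at small scales costs are nearly proportional to distances. We use this to show that the ability to move the facility rightwards propagates to the left.

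**Lemma 2.** *Let $g$ be a strategyproof two-agent mechanism, and let $\alpha\in X$ be such that $g(s,s)=s$ for all $s\in[\alpha,1]$. There is a threshold $p\in[\alpha,1]$ such that:*

1. *$g(s,z)=s$ whenever $p\le s\le z$;*
2. *for each $s\in(\alpha,p)$, there are points $y>s$ arbitrarily close to $s$ with $g(s,y)=y$;*
3. *if $\alpha=0$, then $g(s,z)=z$ whenever $s\le z\le p$.*

*Proof.* Write $O_1(z)=\{g(x,z):x\in X\}$ and $O_2(s)=\{g(s,x):x\in X\}$. Throughout, $h>0$ is small enough that $q(y)\le1.01\,q(y')$ whenever $|y-y'|\le12r_qh$.

Suppose an agent reports $x$ at distance $d\le6h$ from her option set, and the outcome is $y$. Lemma 1 gives $|y-x|\le r_qd$, so $y$ is within $12r_qh$ of her nearest option. Comparing the costs of these two options again gives
$$|y-x|\le1.01\,d.\tag{2}$$

*Step 1: option sets have no large local gaps.* Let $O$ be one agent's option set when the other reports $t\ge\alpha$, so that $t\in O$. Let $u\in O$ satisfy $u\ge\alpha$ and $|u-t|\le20h$. We claim that $O$ meets every closed interval of length $h$ between $t$ and $u$.

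Suppose not, and take $t<u$, the other case being symmetric. There are $v<w$ in $O\cap[t,u]$ with $w-v>h$ and $O\cap(v,w)=\emptyset$. Let the agent report $x=w-h/4$. By (2), the outcome $y$ lies in $[w,x+1.01h/4]$. Hence
$$\frac{c_t(y)}{c_t(x)}\ge\frac1{1.01}\Big(1+\frac{h/4}{20h}\Big)>1 .$$
The agent at $t$ can obtain $x$ by also reporting $x$, a contradiction.

*Step 2: propagation.* Call $s$ *$h$-movable* if there is a point $y\in O_2(s)\cap[s+h,s+2h]$. For such $s$ and $y$ with $s\ge\alpha+18h$, we claim that
$$O_1(y)\cap[s-18h,\ s+h/2]=\emptyset.\tag{3}$$
Since $g(s,y)=y\ge s+h$, inequality (2) shows that $O_1(y)$ misses $[s-h/2,s+h/2]$. A point of $O_1(y)$ in $[s-18h,s-h/2)$ would then contradict Step 1 with $t=y$. This proves (3).

Now take $s'\in[s-4h,s-2h]$ and put $y'=g(s',y)$. As $y\in O_1(y)$, inequality (2) gives $|y'-s'|\le6.06h$. By (3), $y'>s\ge s'+2h$. Step 1, applied to $y'\in O_2(s')$, shows that $s'$ is $h$-movable.

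Every number that is at least $2h$ is a sum of numbers in $[2h,4h]$. Iterating, we find that every point of $[\alpha+18h,s-2h]$ is $h$-movable.

*Step 3: the threshold.* Define
$$p=\sup\big(\{\alpha\}\cup\{s\ge\alpha: g(s,z)\ne s\text{ for some }z>s\}\big).$$
Part 1 holds by assumption when $s=z$, and by definition when $p<s<z$. The case $s=p<z$ follows because $O_1(z)$ is closed. We next show:

> $(\ast)$ For each $s_0\in[\alpha,p)$ and all sufficiently small $h$, every point of $[\alpha+18h,s_0]$ is $h$-movable.

Choose $s_0<s<z$ with $s\notin O_1(z)$, and let $w=\min(O_1(z)\cap[s,z])$. Then $w>s$. Take $h<(w-s)/5$ and $s'=w-2h$. By (2), $g(s',z)\in[w,s'+2.02h]$, so Step 1 shows that $s'$ is $h$-movable. Step 2 now gives $(\ast)$, and part 2 follows by letting $h\to0$.

*Step 4: the case $\alpha=0$.* Apply Steps 1–3 to the reflected mechanism $1-g(1-z,1-s)$. We obtain $p'$ such that $g(s,z)=z$ for $s\le z\le p'$. Moreover, for each $z_0>p'$ and all sufficiently small $h'$, the set $O_1(y)$ meets $[y-2h',y-h']$ for every $y\in[z_0,1-18h']$.

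Suppose $p'<s<p$ for some $s$. For small $h$, statement $(\ast)$ provides $y\in O_2(s)\cap[s+h,s+2h]$. Taking $z_0=s$ and $h'=2h$ gives a point of $O_1(y)$ in $[s-3h,s]$, contradicting (3). Thus $p\le p'$, which proves part 3. ∎

We now show that one violation of single-peakedness lets a single agent overrule all the others.

**Lemma 3.** *Let $f$ be strategyproof and unanimous, and suppose $a<b$ and $c_1(a)<c_1(b)$. Then there is an agent $i$ for whom one of the following holds.*

- *(A) Whenever $i$ reports $u\in[b,1]$ and all others report $1$, the outcome is $u$.*
- *(B) There is $s>a$ such that, whenever $i$ reports $u\in[0,s]$ and all others report $0$, the outcome is $u$.*

*Proof.* For $0\le j\le n-2$, consider the two-agent mechanism
$$g_j(s,z)=f(\underbrace{s,\dots,s}_{n-j-1},z,\underbrace{1,\dots,1}_{j}).$$
Set $\alpha_0=0$. Given that $g_j(s,s)=s$ on $[\alpha_j,1]$, let $\alpha_{j+1}\ge\alpha_j$ be the threshold from Lemma 2. Then $g_j(s,1)=s$ on $[\alpha_{j+1},1]$. Since $g_{j+1}(s,s)=g_j(s,1)$, the construction continues up to $j=n-2$, where it yields
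$$f(u,1,\dots,1)=u\quad\text{for all }u\ge\alpha_{n-1}.$$
If $\alpha_{n-1}\le b$, then (A) holds for agent 1.

Otherwise, choose a value strictly between $c_1(a)$ and $c_1(b)$ that differs from every $c_1(\alpha_j)$. Let $s$ be the last point of $[a,b]$ at which $c_1$ takes this value. Then $a<s<b$, we have $c_1>c_1(s)$ on $(s,b]$, and $\alpha_j<s<\alpha_{j+1}$ for some $j$. Part 2 of Lemma 2 gives $y\in(s,b]$ with $g_j(s,y)=y$.

Let $i=n-j$, and let $g(v,u)$ be the outcome when $i$ reports $u$ and all others report $v$. We claim that $g(s,y)\ne s$. This is clear if $j=0$. If $j>0$ and $g(s,y)=s$, the $j$ agents at $1$ could change the outcome from $y$ to $s$ by all reporting $s$. They strictly prefer $s$, contradicting Lemma 1.

Apply Lemma 2 to $g$ with $\alpha=0$. By part 1 its threshold exceeds $s$, so part 3 gives (B). ∎

Under single-peaked preferences, it suffices to study phantom mechanisms.

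**Lemma 4.** *Let $q\in\mathcal Q_{\rm sp}$ and let $f$ be strategyproof and unanimous. Some phantom mechanism has ratios no larger than those of $f$.*

*Proof.* Fix reports in $(0,1)$ for the agents in a set $J\subsetneq N$, and let $O_J$ be the option set of $N\setminus J$. We show by induction that $O_J$ is an interval. Unanimity gives $O_\emptyset=X$.

Let $J'=J\cup\{j\}\ne N$. Applying Lemma 1 to $N\setminus J'$ and then to agent $j$ gives $O_{J'}\subseteq O_J$. Suppose $u<v$ lie in $O_{J'}$ and no point between them does. By reflection, assume $x_j>u$. Choose $s\in(u,\min\{v,x_j\})$ with $c_s(u)<c_s(v)$. When $N\setminus J'$ reports $s$, the outcome is $u$ by Proposition 1. But $s\in O_J$, so agent $j$ can obtain $s$ by reporting it, and she strictly prefers $s$ to $u$. This contradiction completes the induction.

Taking $|J|=n-1$, we see that on $(0,1)^n$ the mechanism projects each report onto a closed interval determined by the other reports. It is therefore nondecreasing and 1-Lipschitz in each coordinate there. Its continuous extension $\bar f$ from $(0,1)^n$ to $X^n$ is unanimous, has ratios no larger than those of $f$, and satisfies
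$$\bar f(\mathbf x)=\operatorname{med}\{\bar f(0,\mathbf x_{-i}),\,x_i,\,\bar f(1,\mathbf x_{-i})\}.$$

Fix $t\in(0,1]$. By this identity, moving reports below $t$ to $0$ and the other reports to $1$ does not change whether the outcome is at least $t$. So on sorted profiles $\bar f$ satisfies (P), where $p_k$ is its outcome when the last $k$ agents report $1$ and the rest report $0$. Both objectives are symmetric in the agents, so this phantom mechanism has the required ratios. ∎

## 6 Approximation Ratio Results

### 6.1 Total Cost

We begin with scaling functions that violate single-peakedness.

**Theorem 1.** *For every scaling function $q\notin\mathcal Q_{\rm sp}$ and every $n\ge2$, we have $\rho_n^{TC}(q)\ge n-1$.*

*Proof.* By Proposition 1 and reflection, we may assume $c_1(a)<c_1(b)$ for some $a<b$. Necessarily $b<1$. Apply Lemma 3. In case (A), comparing the outcome $u\in[b,1)$ with the site $1$ gives the ratio $(n-1)q(u)/q(1)$, which tends to $n-1$ as $u\to1$. In case (B), comparing $u\in(0,s]$ with the site $0$ gives $(n-1)q(u)/q(0)$, which tends to $n-1$ as $u\to0$. ∎

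For $r>1$, choose $a\in[\frac12,\frac34)$ with $1-a<r/4$. Let $q_r$ be the piecewise linear function through
$$(0,1),\quad(\tfrac14,r),\quad(a,1),\quad(\tfrac34,r),\quad(\tfrac78,1),\quad(1,1).$$
Its maximum is $r$ and its minimum is $1$.

**Theorem 2.** *For all $r>1$ and $n\ge2$, we have $\rho_n^{TC}(q_r)=(n-1)r$.*

*Proof.* Lemma 3 applies with $b=\frac34$. Either one agent at $\frac34$ obtains her location against $n-1$ agents at $1$, or one agent at $\frac14$ does so against $n-1$ agents at $0$. The total cost is $(n-1)r/4$ in both cases. Placing the facility with the $n-1$ agents costs $1/4$. The upper bound is (1). ∎

We turn to $q\in\mathcal Q_{\rm sp}$. For $\theta>0$, put $D_\theta(y)=\theta y+1-y$ and define
$$L_\theta(p)=\max_{0\le z\le y\le p}\frac{q(y)}{q(z)}\max\Big\{\theta,\frac{D_\theta(y)}{D_\theta(z)}\Big\},\qquad
R_\theta(p)=\max_{p\le y\le z\le1}\frac{q(y)}{q(z)}\max\Big\{\frac1\theta,\frac{D_\theta(y)}{D_\theta(z)}\Big\}.$$
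Here $\theta$ represents the number of agents on the left divided by the number on the right, and we write $\theta_k=(n-k)/k$. The two quantities measure the loss from placing a phantom too far right or too far left, respectively.

Both are at least $1$ and continuous in $p$. Reflection exchanges $R_\theta(p)$ with $L_{1/\theta}(1-p)$. For $z\le y$, the quotient $D_\theta(y)/D_\theta(z)$ is nondecreasing in $\theta$, and hence so is $L_\theta(p)$.

**Lemma 5.** *Let $q\in\mathcal Q_{\rm sp}$ and $\rho\ge1$. Suppose that for each $1\le k<n$, we have $L_{\theta_k}(p_k)\le\rho$ unless $p_k=0$, and $R_{\theta_k}(p_k)\le\rho$ unless $p_k=1$. Then the phantom mechanism has total cost ratio at most $\rho$.*

*Proof.* Let $y$ be the outcome and $z$ another site. By reflection, assume $z<y$. Suppose exactly $k$ agents are at or to the right of $y$. By (P), $p_k\ge y>0$, so $k\ge1$. If $k=n$, every agent weakly prefers $y$ to $z$. Otherwise, put $\theta=\theta_k$ and $S(w)=\sum_i|w-x_i|$.

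If $\theta\ge1$, then $S(y)-S(z)\le(n-2k)(y-z)$ and $S(z)\ge k(y-z)$. Thus $S(y)\le\theta S(z)$.

If $\theta<1$, let $\lambda=D_\theta(y)/D_\theta(z)\le1$. The function $\phi(x)=|y-x|-\lambda|z-x|$ is nonincreasing on $[0,y]$ and nondecreasing on $[y,1]$. Therefore
$$S(y)-\lambda S(z)\le(n-k)\phi(0)+k\phi(1)=k\big(D_\theta(y)-\lambda D_\theta(z)\big)=0.$$

In both cases, $q(y)S(y)\le L_\theta(p_k)\,q(z)S(z)$. ∎

**Theorem 3.** *For $q\in\mathcal Q_{\rm sp}$, let*
$$\Gamma(q)=\sup_{\theta>0,\ p\in X}\min\{L_\theta(p),R_\theta(p)\}.$$
*Then $\rho_n^{TC}(q)\le\Gamma(q)\le r_q$ for every $n\ge2$, and $\lim_{n\to\infty}\rho_n^{TC}(q)=\Gamma(q)$.*

*Proof.* We have $L_\theta\le r_q$ for $\theta\le1$ and $R_\theta\le r_q$ for $\theta\ge1$. Hence $\Gamma(q)\le r_q$.

*Upper bound.* Let $p_k$ be the largest $p$ with $L_{\theta_k}(p)\le\Gamma(q)$, or $0$ if there is none. These points are nondecreasing in $k$, since $\theta_k$ is decreasing. For $p>p_k$ we have $L_{\theta_k}(p)>\Gamma(q)$, and so $R_{\theta_k}(p)\le\Gamma(q)$. If $p_k<1$, continuity gives $R_{\theta_k}(p_k)\le\Gamma(q)$. Lemma 5 now applies.

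*Lower bound.* Fix $\rho<\Gamma(q)$. Choose $\theta>0$ and $p\in(0,1)$ such that $L_\theta(p)$ and $R_\theta(p)$ both exceed $\rho$. Choose $k=k(n)$ with $\theta_k\to\theta$, so that $k$ and $n-k$ both tend to infinity. By Lemma 4 we need only consider phantom mechanisms. We treat those with $p_k\ge p$; the others follow by reflection.

By continuity, there are $z<y\le p$, independent of $n$ and of the mechanism, with
$$\frac{q(y)}{q(z)}\max\Big\{\theta,\frac{D_\theta(y)}{D_\theta(z)}\Big\}>\rho.\tag{4}$$
First place $n-k$ agents at $z$ and $k$ agents at $y$. By (P), the outcome is $y$. The ratio is therefore at least $\theta_k\,q(y)/q(z)$.

Next, let $m$ be the least index with $p_m\ge y$, so that $1\le m\le k$. Place $n-m$ agents at $0$, one at $y$, and $m-1$ at $1$. By (P), the outcome is again $y$. The distances to $y$ sum to $mD_{\theta_m}(y)-(1-y)$, while those to $z$ sum to at most $mD_{\theta_m}(z)$. Since $mD_{\theta_m}(y)\ge(n-k)y$ and $\theta_m\ge\theta_k$, the ratio is at least
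$$\Big(1-\frac1{(n-k)y}\Big)\frac{q(y)}{q(z)}\cdot\frac{D_{\theta_k}(y)}{D_{\theta_k}(z)}.$$
By (4), one of these two bounds exceeds $\rho$ for all large $n$. ∎

Theorems 1 and 3 together give the dichotomy.

**Corollary 1.** *For any scaling function $q$, the sequence $\rho_n^{TC}(q)$ is bounded if and only if $q\in\mathcal Q_{\rm sp}$.*

We now evaluate the worst case over $\mathcal Q_{\rm lip}$. Let $\kappa\approx1.7168$ be the positive solution of
$$\kappa=\max_{y\in X}\Big((1-y)e^y+\frac{ey}{\kappa}\Big).\tag{5}$$
It is unique because the right side is nonincreasing in $\kappa$. Taking $y=1$ shows that $\kappa\ge\sqrt e$. Since $(1-y)e^y\le1-y^2/2$, the right side evaluated at $2$ is at most $1+e^2/8<2$, so $\kappa<2$. Let $y_*\approx0.7488$ attain the maximum in (5).

**Theorem 4.** *For each $n\ge2$, there is a single phantom mechanism with total cost ratio at most $\kappa$ for all $q\in\mathcal Q_{\rm lip}$. For $q(y)=e^{-|y-y_*|}\in\mathcal Q_{\rm lip}$, we have $\lim_{n\to\infty}\rho_n^{TC}(q)=\kappa$.*

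*Proof.* For $n/2\le k<n$, set
$$p_k=\operatorname{med}\{\tfrac12,\ 1-\ln(\kappa\theta_k),\ 1\},\qquad p_{n-k}=1-p_k.$$
These points are nondecreasing. The two definitions agree at $k=n/2$ because $\kappa\ge\sqrt e$. By reflection, it suffices to check the conditions of Lemma 5 for $\theta=\theta_k\le1$. Then $D_\theta$ is nonincreasing with values in $[\theta,1]$.

If $p_k<1$, then $p_k\ge1-\ln(\kappa\theta)$, so $R_\theta(p_k)\le e^{1-p_k}/\theta\le\kappa$.

For $z\le y\le p_k$, the corresponding term of $L_\theta(p_k)$ is at most $e^{y-z}D_\theta(y)/D_\theta(z)$. If $y\le\frac12$, this is at most $\sqrt e\le\kappa$. If $y>\frac12$, then $y\le1-\ln(\kappa\theta)$, which means $\theta\le\theta':=e^{1-y}/\kappa$. As $\theta'>\frac12$, we have $e^zD_{\theta'}(z)\ge(1+z)(1-z/2)\ge1$. Hence the term is at most
$$\frac{e^yD_{\theta'}(y)}{e^zD_{\theta'}(z)}\le(1-y)e^y+\frac{ey}\kappa\le\kappa.$$

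For the lower bound, take $q(y)=e^{-|y-y_*|}$ and $\theta=e^{1-y_*}/\kappa$. The choice $y=y_*$, $z=0$ gives $L_\theta(y_*)\ge e^{y_*}D_\theta(y_*)=\kappa$. The choice $y=y_*$, $z=1$ gives $R_\theta(y_*)\ge e^{1-y_*}/\theta=\kappa$. Now apply Theorem 3. ∎

No absolute constant works on all of $\mathcal Q_{\rm sp}$.

**Theorem 5.** *For all $r\ge1$ and $n\ge2$,*
$$\min\{r,n-1\}\le\sup\{\rho_n^{TC}(q):q\in\mathcal Q_{\rm sp},\ r_q\le r\}\le\min\{r,n\}.$$

*Proof.* The upper bound $r$ follows from Theorem 3. For the upper bound $n$, use the uniform phantoms $p_k=k/n$ (see [7]). For $z\le y\le k/n$, Proposition 1 gives $q(y)/q(z)\le(1-z)/(1-y)$. Since $D_{\theta_k}(z)\ge1-z$,
$$L_{\theta_k}(k/n)\le\max_{y\le k/n}\max\Big\{\frac{\theta_k}{1-y},\ 1+\frac{\theta_ky}{1-y}\Big\}=\max\{n/k,2\}\le n.$$
Reflection gives the same bound for $R_{\theta_k}(k/n)$, so Lemma 5 applies.

For the lower bound, let $0<\varepsilon<1$ and
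$$q(y)=1+\frac{(r-1)\varepsilon^2}{\varepsilon^2+1-y}.$$
This function takes values in $[1,r]$ and lies in $\mathcal Q_{\rm sp}$ by Proposition 1. By Lemma 4, it suffices to consider a phantom mechanism.

If $p_{n-1}<1$, place one agent at $u\in(p_{n-1},1)$ and the others at $1$. The outcome is $u$, and letting $u\to1$ gives a ratio of at least $n-1$.

If $p_{n-1}=1$, place one agent at $0$ and the others at $1$. The outcome is $1$, with total cost $r$. The site $1-\varepsilon$ costs at most $(1+r\varepsilon)(1+n\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

### 6.2 Maximum Cost

The function $q_r$ of Theorem 2 also makes a dictator optimal for maximum cost.

**Theorem 6.** *For all $r>1$ and $n\ge2$, we have $\rho_n^{MC}(q_r)=2r$.*

*Proof.* Apply Lemma 2 with $\alpha=0$ to $g(s,z)=f(s,z,\dots,z)$. If $p\le\frac34$, then $g(\frac34,1)=\frac34$. Otherwise, $g(2a-\frac34,\frac34)=\frac34$. In both cases, the outcome is an extreme agent's location and has scaling factor $r$, while the midpoint has scaling factor $1$. This gives the ratio $2r$, which matches (1). ∎

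For single-peaked preferences, define the continuous functions
$$A(p)=\max_{0\le y/2\le z\le y\le p}\frac{q(y)}{q(z)},\qquad B(p)=\max_{p\le y\le z\le(1+y)/2}\frac{q(y)}{q(z)}.$$

**Theorem 7.** *For every $q\in\mathcal Q_{\rm sp}$ and $n\ge2$,*
$$\rho_n^{MC}(q)=2\min_{p\in X}\max\{A(p),B(p)\}.$$
*For each $p$, placing all $n-1$ phantoms at $p$ gives ratio at most $2\max\{A(p),B(p)\}$.*

*Proof.* *Upper bound.* Let $u<v$ be the extreme agent locations and $m$ their midpoint. The maximum cost equals $c_v$ to the left of $m$ and $c_u$ to its right. By single-peakedness, the optimum is $c_u(m)$.

The outcome is $y=\operatorname{med}\{u,v,p\}$. By reflection, assume $y\ge m$, which implies $y\le p$. The point $z=(u+y)/2$ satisfies $y/2\le z\le y$ and $u\le z\le m$. Therefore
$$\frac{c_u(y)}{c_u(m)}\le\frac{c_u(y)}{c_u(z)}=\frac{2q(y)}{q(z)}\le2A(p).$$

*Lower bound.* Given a strategyproof and unanimous $f$, let $p$ be the threshold of $g(s,z)=f(s,z,\dots,z)$. For $y/2\le z<y\le p$, Lemma 2 gives $g(2z-y,y)=y$. Comparison with the midpoint $z$ gives the ratio $2q(y)/q(z)$. By continuity, the ratio of $f$ is at least $2A(p)$ if $p>0$. Likewise, it is at least $2B(p)$ if $p<1$. The endpoints are covered as well, since $A(0)=1\le B(0)$ and $B(1)=1\le A(1)$. ∎

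**Corollary 2.** *Placing all phantoms at $\frac12$ gives maximum cost ratio at most $\min\{2r,3\}$ on $\{q\in\mathcal Q_{\rm sp}:r_q\le r\}$, and at most $2e^{1/4}$ on $\mathcal Q_{\rm lip}$. For every $n\ge2$ and $r\ge1$, no strategyproof mechanism has a smaller worst-case ratio on either class.*

*Proof.* Let $y/2\le z\le y\le\frac12$. In the first class, $q(y)/q(z)$ is at most $r$, and by Proposition 1 it is at most $\frac{1-y/2}{1-y}\le\frac32$. In the second class, it is at most $e^{y-z}\le e^{1/4}$. This bounds $A(\frac12)$, and reflection bounds $B(\frac12)$.

If $q$ is symmetric about $\frac12$, then $\max\{A(p),B(p)\}\ge q(\frac12)/q(\frac14)$ for every $p$. For the first class, take
$$q(y)=\max\Big\{\frac2r,\ \frac1{\max\{y,1-y\}}\Big\}.$$
It lies in $\mathcal Q_{\rm sp}$ by Proposition 1, has $r_q\le r$, and satisfies $q(\frac12)/q(\frac14)=\min\{r,\frac32\}$. For the second class, take $q(y)=e^{-|y-1/2|}$. ∎

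Since $(1+\frac1k)^k\ge2>\kappa$, Theorem 4 and Corollary 2 also beat the values $(1+\frac1k)^k$ and $2(1+\frac1k)^k$ stated in [8] for piecewise linear functions with $k$ segments and $|q'|\le q$.

## 7 Discussion

Weak single-peakedness is exactly the condition under which deterministic strategyproof mechanisms can approximate the total cost independently of $n$. The condition is fragile. Adding an arbitrarily low but sufficiently narrow bump to any scaling function destroys it, and the optimal ratio is then at least $n-1$. In particular, a uniformly close approximation of $q$ need not have a similar optimal total cost ratio.

Some finer questions remain. For a particular $q\notin\mathcal Q_{\rm sp}$, we only place the total cost ratio between $n-1$ and $(n-1)r_q$. For $q\in\mathcal Q_{\rm sp}$, our total cost formula is exact in the limit, and the ratio for a fixed $n$ may be smaller. We have not computed the worst case for a fixed number of line segments. Finally, our lower bounds do not use or settle the dictatorship conjecture of [8], and they do not cover randomized mechanisms or several facilities.
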